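# A Sharp Breakdown Point for Regularized Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adversarial outliers are tolerated by Regularized Weighting (RW), the formulation of multiple model learning introduced by Vainsencher, Mannor and Xu. For clustering with $k$ centers, they proved robustness to any fraction of outliers below $k^{-2}/22$, provided the inliers form balanced clusters of bounded radius. We raise this fraction to $1/(4k-1)$, for the same estimator and the same range of regularization. We need no balance assumption, and we replace the radius by a root mean squared distance. For every $k\ge2$ the statement is false at $1/(4k-3)$, even under the original assumptions.

More generally, we find the exact worst case threshold at every level of regularization. The guarantee holds for any non-negative loss, so it also covers regression and subspace clustering. We further determine the breakdown point of every individual clustering data set within a factor of three. Finally, we give a randomized relocation step, linear in the number of points, that makes any clustering solution robust to a fraction $1/(6k)$ of outliers without increasing its loss.

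## 1 Introduction

A method that fits several models to one data set can fail by devoting an entire model to a small group of outliers. In $k$-means, one distant point is enough. Regularized Weighting [1] was designed to prevent this. Each of the $k$ models chooses a distribution over the data, and a quadratic penalty with coefficient $\alpha$ keeps the average of these distributions near uniform. A model may then ignore some points, but it pays for relying on too few.

The main robustness guarantee for RW is Theorem 2 of [1], which concerns $n$ points and the squared Euclidean loss. It assumes that the inliers lie in a ball of radius $R$, and that they are covered by $k$ balls of radius $r$, each containing at least $n/(2k)$ of them. It also assumes $nr^2\le\alpha\le13nR^2$. If the fraction of outliers is $\eta<k^{-2}/22$, it concludes that every optimal center is within $6R$ of every inlier.

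Since each model represents about $n/k$ points, one would hope that capturing a model takes of the order of $n/k$ outliers. We prove this and find the constant. For $k=10$, the tolerated fraction rises from $1/2200$ to $1/39$, and the guarantee fails at $1/37$. The argument compares the cost of a single model with the cost of its cheapest replacement. Our contributions are:

1. **A sharp threshold.** The conclusion of [1] holds for $\eta\le1/(4k-1)$, under weaker assumptions and with a distance bound that improves as $\eta$ decreases (Theorem 2). This is a special case of a threshold that is exact for every $k$ and every level of regularization (Theorem 3).

2. **Arbitrary losses.** Below the same threshold, every optimal model has low loss on some inliers, and we bound their number from below. Only non-negativity of the loss is used (Theorem 1). In regression clustering this gives robustness to corruption of both covariates and responses (Corollary 1).

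3. **Individual data sets.** The optimal RW loss on the clean data determines the breakdown point within a factor of three (Theorem 4). On separated clusters of equal size, RW finds every cluster at outlier fractions approaching $1/(k+1)$, which is the limit for any method (Theorem 5).

4. **Computation.** Robustness of order $1/k$ does not require a global optimum. One pass of a relocation step provides it from any starting point (Theorem 6).

### 1.1 Relation to previous work

The closest work is [1]. Its authors later studied reweighting for a single model, proving breakdown and convergence results [2]. We know of no earlier improvement of the bound $k^{-2}/22$ for multiple models.

Finite sample breakdown points [3] have been analyzed for several other clustering methods. Positive results for trimmed $k$-means [4], the trimmed determinant criterion [5] and mixture likelihoods [6] depend on the cluster structure of the clean data. For trimmed Bregman clustering, [7] gives a lower bound through a discernability factor, which compares optimal costs for consecutive numbers of centers. The penalized robust $k$-means studied in [8] handles well structured data, but in general two outliers can break it. Our Theorems 1 and 2 require neither separation nor a gap between the costs of $k$ and $k-1$ centers. Median-of-means methods [9, 10] address a different question, that of excess risk under a sampling model.

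Several of our tools are borrowed. Averaging over single swaps is standard in the analysis of local search [11, 12]. The affine relation between weights and losses behind Lemma 2 appears in Lemma 2 of [1]. Our upper bounds compare $k$ with $k-1$ models, in the spirit of [6, 7], and the cluster sizes in our extremal example are those that create ties in Webster's apportionment method [13]. Approximating a mean by the average of a few sampled points is due to [14].

## 2 Formulation

We are given data $x_1,\dots,x_n\in\mathcal X$, a class of models $\mathcal M$, and a loss $\ell:\mathcal X\times\mathcal M\to[0,\infty)$. Write $\mathbf l(m)=(\ell(x_i,m))_{i=1}^n$. Let $\triangle^n$ be the probability simplex and $\mathbf u$ its uniform element. All norms are Euclidean. By *clustering* we mean the case in which $\mathcal X=\mathcal M$ is a Euclidean space and $\ell(x,m)=\|x-m\|^2$.

**Definition 1** ([1])**.** For $\alpha>0$, models $M=(m_j)_{j=1}^k$ and weights $W=(\mathbf w_j)_{j=1}^k\in(\triangle^n)^k$, the *RW loss* is

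$$L_\alpha(M,W)=\alpha\Big\|\mathbf u-\frac1k\sum_j\mathbf w_j\Big\|^2+\frac1k\sum_j\mathbf l(m_j)^\top\mathbf w_j .$$

A *minimizer* is a pair $(M,W)$ that minimizes this loss jointly.

In clustering, minimizers exist by compactness, and each of their centers $m_j$ is the $\mathbf w_j$-weighted mean of the data. We set $\beta=\alpha/k$ and work with the equivalent objective

$$F(M,W)=k\Big(L_\alpha(M,W)+\frac\alpha n\Big)=\beta\Big\|\sum_j\mathbf w_j\Big\|^2+\sum_j\mathbf l(m_j)^\top\mathbf w_j. \tag{2.1}$$

Adding data points with zero weight does not change $F$.

The indices are divided into a set $I$ of $N\ge1$ inliers and a set $O$ of $q=\eta n$ outliers. The outliers are arbitrary. We describe the inliers by how well a few models explain them on average.

**Definition 2.** The inliers have a *$(p,r)$-fit* if there are $\mu_1,\dots,\mu_p\in\mathcal M$ with

$$\frac1N\sum_{i\in I}\min_{c\le p}\ell(x_i,\mu_c)\le r^2 .$$

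With such a fit we associate a loss level and a number of points:

$$T(p,r)=\frac{\beta(2k+p-2)}N+r^2,\qquad K(p,r)=\frac{\beta}{T(p,r)}. \tag{2.2}$$

The number $p$ is used only in the analysis and need not equal $k$. The assumptions of [1] give both a $(k,r)$-fit and a $(1,R)$-fit.

Our condition for robustness will be $q<K(p,r)$. To express it as a fraction, put $\rho=nr^2/\alpha$. Then

$$\frac q{K(p,r)}=\frac{(2k+p-2)\,\eta}{1-\eta}+k\rho\,\eta . \tag{2.3}$$

The right side increases with $\eta$, so the condition is equivalent to $\eta<\eta^*$, where

$$\eta^*(k,p,\rho)=\frac2{B+\sqrt{B^2-4k\rho}},\qquad B=2k+p-1+k\rho . \tag{2.4}$$

Setting (2.3) equal to one gives $1/\eta^*=B-k\rho\eta^*$ and $0\le k\rho\eta^*<1$. Hence

$$\frac1B\le\eta^*<\frac1{B-1}, \tag{2.5}$$

and the first inequality is strict when $\rho>0$. For $p=k$ and $\rho=1$ we have $B=4k-1$.

### 2.1 Two properties of the marginal cost

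The proof in [1] excludes bad solutions by showing that their total loss exceeds $\alpha/n+r^2$. This test cannot go beyond order $k^{-2}$. To see why, take $k\ge2$ and $\eta=k^{-2}$, with all inliers at one point and all outliers at another. Put one center on the outliers and the rest on the inliers, with uniform weights on the respective groups. Its loss is only $\frac\alpha n\cdot\frac{k-1}{k+1}$, however distant the outliers are.

We therefore examine one model at a time. For $\mathbf s\in\mathbb R^n_+$, define the *marginal cost*

$$\Phi_{\mathbf s}(m,\mathbf w)=\mathbf l(m)^\top\mathbf w+\beta\|\mathbf w\|^2+2\beta\,\mathbf s^\top\mathbf w .$$

Given $(M,W)$, let $\mathbf s_j=\sum_{j'\ne j}\mathbf w_{j'}$, and let $F_{-j}$ be the right side of (2.1) with the $j$th pair omitted. Then

$$F(M,W)=F_{-j}+\phi_j,\qquad \phi_j=\Phi_{\mathbf s_j}(m_j,\mathbf w_j). \tag{2.6}$$

The first property is that a cheap replacement exists wherever the other models have put their weight.

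**Lemma 1.** *Let $(M,W)$ and $j$ be arbitrary.*

*(a) If $\mu_1,\dots,\mu_p$ give a $(p,r)$-fit, then $\Phi_{\mathbf s_j}(\mu_c,\mathbf w)\le T(p,r)$ for some $c$ and some $\mathbf w\in\triangle^n$.*

*(b) If $k\ge2$, then $\Phi_{\mathbf s_j}(m_{j'},\mathbf w_{j'})\le3F_{-j}/(k-1)$ for some $j'\ne j$.*

The second property turns a bound on the marginal cost into a bound at each point.

**Lemma 2.** *Let $\mathbf s\in\mathbb R^n_+$, and suppose $\mathbf w$ minimizes $\Phi_{\mathbf s}(m,\cdot)$ over $\triangle^n$ with value at most $T$. Whenever $w_i>0$,*

$$\ell(x_i,m)+2\beta w_i\le2T-\mathbf l(m)^\top\mathbf w .$$

Both lemmas are proved in Appendix A. The second motivates the following notion.

**Definition 3.** A pair $(m,\mathbf w)$ is *$T$-supported* if every $i$ with $w_i>0$ satisfies $\ell(x_i,m)<2T$ and $w_i\le T/\beta$.

A $T$-supported pair gives positive weight to at least $\beta/T$ points. At least $\beta/T-q$ of these are inliers.

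## 3 Robustness for a general loss

The two properties give a guarantee that does not depend on the type of model.

**Theorem 1.** *Suppose the inliers have a $(p,r)$-fit, and let $T=T(p,r)$ and $K=\beta/T$. In every minimizer, every pair $(m_j,\mathbf w_j)$ is $T$-supported. In particular, $\mathbf w_j$ gives the outliers total weight at most $q/K$, and*

$$\big|\{i\in I:\ \ell(x_i,m_j)<2T\}\big|\ge K-q .$$

*The same conclusions hold, with no assumption on the inliers, for $T=3\min F/(k+2)$ and $K=\beta/T$.*

In subspace clustering, for instance, every learned subspace passes within $\sqrt{2T}$ of at least $K-q$ inliers. When a few inliers suffice to confine a model, the parameters are bounded as well.

**Corollary 1.** *Consider regression clustering, with $x_i=(z_i,y_i)\in\mathbb R^d\times\mathbb R$ and $\ell(x_i,m)=(y_i-z_i^\top m)^2$. Suppose the inliers have a $(p,r)$-fit. Suppose also that, for some integer $1\le\nu\le N$ and some $\lambda>0$, every set $J$ of $\nu$ inliers satisfies $\lambda_{\min}\big(\nu^{-1}\sum_{i\in J}z_iz_i^\top\big)\ge\lambda$. If $q<K(p,r)-\nu+1$, then every model of every minimizer satisfies*

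$$\|m_j\|\le\lambda^{-1/2}\Big(\max_{i\in I}|y_i|+\sqrt{2T(p,r)}\Big).$$

For inlier covariates in general position, one can take $\nu=d$. Regression then tolerates the same number of outliers as Theorem 1, less $d-1$, and the outliers may have arbitrary leverage. The proofs are in Appendix B.

## 4 Breakdown point in clustering

Throughout this section the loss is squared Euclidean distance. The following is our main result.

**Theorem 2.** *Let $(M,W)$ be any minimizer.*

*(a) Suppose the inliers have a $(p,r)$-fit and $\eta<\eta^*(k,p,nr^2/\alpha)$. With $T$ and $K$ as in (2.2), every center is within $\sqrt{2T}$ of an inlier, and within $(q/K)\sqrt{2T}$ of the convex hull of the inliers.*

*(b) Suppose the inliers have a $(k,r)$-fit, $\alpha\ge nr^2$, and*

$$\eta\le\frac1{4k-1}.$$

*Then every center is within $\sqrt{8\alpha/n}$ of an inlier.*

*(c) Suppose, in addition to the assumptions of (b), that the inliers lie in a ball of radius $R$ and that $\alpha\le13nR^2$. Then for every center $m_j$ and every inlier $x_i$,*

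$$\|m_j-x_i\|\le\big(2+4(4k-1)\eta\big)R\le6R .$$

Part (c) contains Theorem 2 of [1]. In the range $\eta<k^{-2}/22$ treated there, it also reduces $6R$ to $(2+1/k)R$. Part (a) covers regularization below $nr^2$: for any $\varepsilon>0$, the choice $\alpha=\varepsilon nr^2$ tolerates a fraction $1/(3k-1+k/\varepsilon)$.

The proof starts from Theorem 1, which shows that each center gives weight to an inlier. Averaging Lemma 2 over the outliers then shows that the weighted means of the inliers and of the outliers are at most $\sqrt{2T}$ apart. The center lies on the segment between these means, at most a fraction $q/K$ of the way from the first to the second. Details are in Appendix B.

### 4.1 Tightness of the threshold

The threshold (2.4) cannot be raised for any value of its parameters.

**Theorem 3.** *(a) Let $k,p\ge1$ and $\rho\ge0$, and let $\eta\in(\eta^*(k,p,\rho),1)$ be rational. For arbitrarily large $n$ there are $\alpha$ and $r$ with $nr^2/\alpha=\rho$, and $(1-\eta)n$ inliers in a Euclidean space with a $(p,r)$-fit, such that the following holds. If the $\eta n$ outliers are placed at any sufficiently distant point $z$, then every minimizer has a center at $z$.*

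*(b) For $k\ge2$ and $\eta=1/(4k-3)$, the same failure occurs on instances that satisfy every assumption of Theorem 2 of [1] except its bound on $\eta$.*

The construction, in Appendix C, makes the averaging in Lemma 1(a) tight. Once $k-1$ centers are in place, the last one costs essentially the same in every inlier cluster.

### 4.2 Individual data sets

A particular data set may tolerate more outliers than the worst case. Fix the inliers and $\alpha$. Let $q^*$ be the least $q$ for which the centers of minimizers, over all placements of $q$ added outliers, form an unbounded set. The breakdown point is $q^*/(N+q^*)$.

**Theorem 4.** *Let $G$ be the minimum of $F$ on the inliers alone. For every set of inliers and every $\alpha>0$,*

$$\frac{k+2}{3k}\cdot\frac\alpha G\ \le\ q^*\ \le\ \Big\lceil\frac\alpha G\Big\rceil\ \le\ \Big\lceil\frac Nk\Big\rceil .$$

*For every $k$, each of these inequalities is an equality on some data set.*

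For $k=1$ this gives $q^*=\lceil\alpha/G\rceil$ exactly. For general $k$, it shows that no data set has a breakdown point of larger order than $1/k$.

Bounded centers need not represent every cluster. When the clusters are separated and of comparable size, we can prove that they do.

**Theorem 5.** *Suppose the inliers form $k$ groups with sizes in $[n_-,n_+]$, where $n_-\ge1$, and each group has mean squared distance at most $r^2$ from its mean. Let $T=T(k,r)$, and suppose points of different groups are at least $2\sqrt{2T}$ apart. If*

$$q<2\Big(\frac1{n_-}+\frac{r^2}\beta\Big)^{-1}-n_+,$$

*then the models of any minimizer can be numbered so that $\mathbf w_j$ gives positive weight to group $j$ and none to the other groups. In particular, $m_j$ is within $\sqrt{2T}$ of a point of group $j$.*

For groups of equal size the condition reads

$$q<\frac Nk\cdot\frac{1-Nr^2/\alpha}{1+Nr^2/\alpha},$$

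which tends to $\eta<1/(k+1)$ as $Nr^2/\alpha\to0$. No method that returns $k$ centers can pass this limit. Given $k+1$ equal and mutually distant point masses, it must miss one, and that one may consist of inliers. Theorems 4 and 5 are proved in Appendix D.

## 5 The relocation step

The results so far, like Theorem 2 of [1], concern global minimizers. The alternating optimization of [1] does not inherit them, because a center initialized at a sufficiently remote outlier stays there. Our arguments change only one pair at a time, so they can be turned into an algorithm.

---

**Data:** any solution $(M,W)$, and finite candidate sets $\mathcal C_1,\dots,\mathcal C_k\subset\mathcal M$

**Result:** the updated solution $(M,W)$

**For** $j=1,\dots,k$:

1. Set $\mathbf s\leftarrow\sum_{j'\ne j}\mathbf w_{j'}$.
2. Replace $(m_j,\mathbf w_j)$ by a pair minimizing $\Phi_{\mathbf s}(m,\mathbf w)$ over $m\in\mathcal C_j\cup\{m_1,\dots,m_k\}$ and $\mathbf w\in\triangle^n$.

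**Algorithm 1:** One pass of relocation

---

**Theorem 6.** *Algorithm 1 does not increase $L_\alpha$. It uses $O\big(n\sum_j(k+|\mathcal C_j|)\big)$ loss evaluations and arithmetic operations. Every output pair is $T$-supported, with $T$ as follows.*

*(a) For any loss and any candidate sets, $T=3F_0/(k+2)$, where $F_0$ is the initial value of $F$.*

*(b) For clustering with a $(p,r)$-fit, let each $\mathcal C_j$ contain all averages of $h$ data points, with repetition allowed. Then $T=T\big(p,\sqrt{1+1/h}\,r\big)$.*

*(c) For clustering with a $(p,r)$-fit and $\eta\le1/2$, let each $\mathcal C_j$ consist of $\lceil4\varepsilon^{-1}\ln(k/\delta)\rceil$ fresh independent uniform draws from the data, where $\varepsilon,\delta\in(0,1)$. Then $T=(1+\varepsilon)\,T\big(p,\sqrt2\,r\big)$, with probability at least $1-\delta$.*

Suppose the inliers have a $(k,r)$-fit and $\alpha\ge nr^2$. By (2.5), version (b) places every center within $O(\sqrt{\alpha/n})$ of an inlier whenever

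$$\eta\le\frac1{(4+1/h)k-1}.$$

Thus the sharp constant can be approached arbitrarily closely in time polynomial in $n$, $k$ and the dimension. By (2.3), version (c) with $\varepsilon=1/5$ gives the same conclusion for $\eta\le1/(6k)$, using $O\big(kn(k+\log(1/\delta))\big)$ distance evaluations. Neither version needs to know $p$, $r$ or $\eta$. The proof is in Appendix E.

## 6 Conclusion

We determined the worst case fraction of outliers tolerated by Regularized Weighting, as a function of the number of models, the regularization and the quality of fit on the inliers. In the setting of [1] it is asymptotic to $1/(4k)$. The guarantee extends to arbitrary non-negative losses, and in clustering it can be approached in polynomial time.

Two refinements remain open. If the balance assumption of [1] is imposed, we locate the threshold only between $1/(4k-1)$ and $1/(4k-3)$. Also, our extremal examples with $r>0$ have growing dimension, so a better constant may hold in a fixed dimension.

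# Supplementary Material

## A Marginal costs: proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* (a) Assign each inlier to a model $\mu_c$ of least loss, and discard empty groups. Let $I_c$ be the resulting groups, $n_c$ their sizes, and $\mathbf u_c$ the uniform distribution on $I_c$. Then

$$n_c\,\Phi_{\mathbf s_j}(\mu_c,\mathbf u_c)=\sum_{i\in I_c}\ell(x_i,\mu_c)+\beta+2\beta\sum_{i\in I_c}s_{j,i}.$$

The groups are disjoint and there are at most $p$ of them. The entries of $\mathbf s_j$ are non-negative and sum to $k-1$. Therefore

$$\sum_c\frac{n_c}N\,\Phi_{\mathbf s_j}(\mu_c,\mathbf u_c)\le r^2+\frac{\beta p+2\beta(k-1)}N=T(p,r). \tag{A.1}$$

The left side is a weighted average, so some $c$ satisfies the claim.

(b) The weights are non-negative, so $\sum_{j'\ne j}\|\mathbf w_{j'}\|^2\le\|\mathbf s_j\|^2$. Hence

$$\sum_{j'\ne j}\Phi_{\mathbf s_j}(m_{j'},\mathbf w_{j'})\le\sum_{j'\ne j}\mathbf l(m_{j'})^\top\mathbf w_{j'}+3\beta\|\mathbf s_j\|^2\le3F_{-j}.$$

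The smallest of the $k-1$ terms on the left satisfies the claim. $\square$

*Proof of Lemma 2.* At a minimum over the simplex, the partial derivatives in all coordinates with $w_i>0$ have a common value $t$:

$$\ell(x_i,m)+2\beta w_i+2\beta s_i=t .$$

Multiplying by $w_i$ and summing gives

$$t=\mathbf l(m)^\top\mathbf w+2\beta\|\mathbf w\|^2+2\beta\,\mathbf s^\top\mathbf w\le2\Phi_{\mathbf s}(m,\mathbf w)-\mathbf l(m)^\top\mathbf w .$$

The claim follows from $\Phi_{\mathbf s}(m,\mathbf w)\le T$ and $s_i\ge0$. $\square$

## B Robustness: proof of Theorem 1, Corollary 1 and Theorem 2

### B.1 General losses

*Proof of Theorem 1.* By (2.6), in a minimizer the pair $(m_j,\mathbf w_j)$ minimizes $\Phi_{\mathbf s_j}$. Lemma 1(a) therefore gives $\phi_j\le T(p,r)$.

For $k\ge2$, Lemma 1(b) gives $(k-1)\phi_j\le3(F-\phi_j)$, that is, $\phi_j\le3F/(k+2)$. For $k=1$ this holds because $\phi_1=F$.

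Thus Lemma 2 applies with either value of $T$. It gives $\ell(x_i,m_j)+2\beta w_{j,i}\le2T$ whenever $w_{j,i}>0$. The first term is non-negative and the second is positive, so the pair is $T$-supported. Each weight is then at most $1/K$, which gives the remaining claims. $\square$

*Proof of Corollary 1.* Write $T=T(p,r)$. By Theorem 1, the number of inliers with $|y_i-z_i^\top m_j|<\sqrt{2T}$ exceeds $\nu-1$. Choose a set $J$ of $\nu$ such inliers. Then

$$\lambda\|m_j\|^2\le\frac1\nu\sum_{i\in J}(z_i^\top m_j)^2\le\Big(\max_{i\in I}|y_i|+\sqrt{2T}\Big)^2. \qquad\square$$

### B.2 Clustering

*Proof of Theorem 2.* (a) Put $\kappa=q/K$, which is less than one by assumption. Theorem 1 shows that every center is within $\sqrt{2T}$ of an inlier.

Fix a pair $(m,\mathbf w)$ of the minimizer and let $\theta=\sum_{i\in O}w_i$. By Theorem 1, $\theta\le\kappa<1$. If $\theta=0$, then $m$ is in the convex hull of the inliers.

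Suppose $\theta>0$. Let $\bar x_I$ and $\bar x_O$ be the $\mathbf w$-weighted means of the inliers and of the outliers, and put $D=\|\bar x_I-\bar x_O\|$. Since $m=(1-\theta)\bar x_I+\theta\bar x_O$,

$$\|m-\bar x_I\|=\theta D,\qquad\|m-\bar x_O\|=(1-\theta)D .$$

Jensen's inequality on each of the two sets gives

$$\mathbf l(m)^\top\mathbf w\ge(1-\theta)\theta^2D^2+\theta(1-\theta)^2D^2=\theta(1-\theta)D^2 .$$

Now average the inequality of Lemma 2 over $i\in O$ with weights $w_i/\theta$. By Jensen's inequality, the average loss is at least $(1-\theta)^2D^2$. By Cauchy–Schwarz, $\sum_{i\in O}w_i^2/\theta\ge\theta/q$. We obtain

$$(1-\theta)^2D^2+\frac{2\beta\theta}q\le2T-\theta(1-\theta)D^2 .$$

As $\beta/q=T/\kappa$, this rearranges to

$$(1-\theta)D^2\le2T(1-\theta/\kappa)\le2T(1-\theta).$$

Hence $D\le\sqrt{2T}$ and $\|m-\bar x_I\|=\theta D\le\kappa\sqrt{2T}$.

(b) Put $b=(4k-1)\beta/n$, so that $b<4\alpha/n$. The bound on $\eta$ gives $N\ge n(4k-2)/(4k-1)$, and hence $\beta/N\le b/(4k-2)$. Also $r^2\le\alpha/n=kb/(4k-1)$. Therefore

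$$T(k,r)\le b\Big(\frac{3k-2}{4k-2}+\frac k{4k-1}\Big)<b. \tag{B.1}$$

For any $T$ and $K=\beta/T$ we have

$$q/K=(4k-1)\eta\,T/b. \tag{B.2}$$

So $q<K(k,r)$, and (a) applies with $\sqrt{2T(k,r)}<\sqrt{8\alpha/n}$.

(c) The center of the ball gives a $(1,R)$-fit, with

$$T(1,R)=\frac{(2k-1)\beta}N+R^2\le\frac b2+R^2 .$$

Apply (a) with whichever of the two fits has the smaller value of $T$. By (B.1), this value satisfies $T<b$, and also $T\le b/2+R^2$. By (B.2), each center is within

$$(4k-1)\eta\,\sqrt{2T^3/b^2}$$

of the convex hull of the inliers. This hull has diameter at most $2R$, so it suffices to prove $2T^3/b^2\le16R^2$.

The assumption on $\alpha$ gives $b<52R^2$. If $b\le8R^2$, then $2T^3/b^2\le2b\le16R^2$. If $8R^2<b<52R^2$, then

$$\frac{2T^3}{b^2}\le\frac{(b+2R^2)^3}{4b^2}\le\frac{54^3}{4\cdot52^2}R^2<16R^2,$$

because $(b+2R^2)^3/b^2$ is increasing for $b\ge4R^2$. $\square$

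## C Tightness: proof of Theorem 3

Keep $\beta=\alpha/k$ fixed. Let $G_t$ be the minimum of the right side of (2.1) with $t$ models on the inliers alone, and set $G_0=0$.

### C.1 When distant outliers capture a center

**Lemma 3.** *Place $q\ge1$ outliers at a point $z$ sufficiently far from the inliers. If $q(G_k-G_{k-1})\ge\beta$, then some minimizer has a center at $z$. If the inequality is strict, then every minimizer does.*

*Proof.* Take any fit of the inliers and let $T$ be its loss level. Let $z$ be more than $2\sqrt{2T}$ from every inlier. By Theorem 1, no model of a minimizer gives weight to both an inlier and an outlier. A model that gives weight only to outliers is located at $z$. So a minimizer with no center at $z$ uses only inliers, and its value is at least $G_k$.

Now take an optimal solution with $k-1$ models on the inliers, and add a center at $z$ with uniform weight on the outliers. The result has value $G_{k-1}+\beta/q\le G_k$. If some minimizer has no center at $z$, this solution is therefore also a minimizer. If the inequality is strict, a minimizer with no center at $z$ cannot exist. $\square$

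### C.2 The extremal inliers

Choose non-negative integers $a_1,\dots,a_p$ with sum $k-1$, and an integer $h\ge1$. Divide the inlier indices into groups $I_c$ of sizes $n_c=(2a_c+1)h$. Then

$$N=(2k+p-2)h,\qquad T=T(p,r)=\beta/h+r^2,\qquad K=\beta/T .$$

Let $(e_i)_{i\in I}$ be an orthonormal basis of $\mathbb R^N$, and set

$$x_i=\mu_c+re_i\qquad(i\in I_c).$$

Choose the $\mu_c$ so far apart that points of different groups are at distance more than $2\sqrt{2T}$. These inliers have a $(p,r)$-fit.

**Lemma 4.** *For these inliers, $G_k-G_{k-1}\ge T-kr^2/K$.*

*Proof.* Placing $a_c$ centers at $\mu_c$, each with uniform weight on $I_c$, shows that

$$G_{k-1}\le\beta\sum_c\frac{a_c^2}{n_c}+(k-1)r^2. \tag{C.1}$$

Consider a minimizer with $k$ models on the inliers alone. By Theorem 1, each $\mathbf w_j$ is supported in a single group and has entries at most $1/K$. Its weighted loss is the weighted variance of that group, so

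$$\mathbf l(m_j)^\top\mathbf w_j=r^2\big(1-\|\mathbf w_j\|^2\big)\ge r^2(1-1/K).$$

Let $t_c$ be the number of models supported in $I_c$. The vector $\sum_j\mathbf w_j$ has total mass $t_c$ on $I_c$, so Cauchy–Schwarz gives

$$G_k\ge\beta\sum_c\frac{t_c^2}{n_c}+kr^2(1-1/K). \tag{C.2}$$

For integers $t$ and $a$ we have $(t-a)(t-a-1)\ge0$, which is equivalent to $t^2-a^2\ge(2a+1)(t-a)$. Consequently

$$\sum_c\frac{t_c^2-a_c^2}{n_c}\ge\frac1h\sum_c(t_c-a_c)=\frac1h .$$

Subtracting (C.1) from (C.2) completes the proof. $\square$

*Proof of Theorem 3.* (a) Let $h\to\infty$ through values for which $q=\eta N/(1-\eta)$ is an integer. Set $n=N+q$, $\alpha=n$ and $r^2=\rho$, and use the inliers above. By (2.3), the ratio $q/K$ is a constant greater than one. In particular $K\to\infty$. Lemma 4 and $r^2\le T$ give

$$\frac{q(G_k-G_{k-1})}\beta\ge\frac qK\Big(1-\frac kK\Big),$$

which exceeds one for large $h$. Lemma 3 now applies.

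(b) Take $p=k-1$, all $a_c=1$, and $\rho=1$. Then $B=4k-2$, so (2.5) gives $\eta^*<1/(4k-3)$. The argument for (a) therefore applies to $\eta=1/(4k-3)$, with $h$ a large multiple of four.

It remains to check the assumptions of [1]. There are $k-1$ groups of size $3h$, and $n=3h(4k-3)/4$. Split one group into two halves, using its point $\mu_c$ for both. This gives $k$ disjoint groups, each within distance $r$ of its reference point, and each of size at least $3h/2>n/(2k)$. Finally, take a ball of radius $R\ge r$ containing the inliers. Then $\alpha=nr^2$ lies in $[nr^2,13nR^2]$. $\square$

## D Individual data sets: proof of Theorem 4 and Theorem 5

We prove Theorem 5 first, since it supplies one of the equality cases in Theorem 4.

*Proof of Theorem 5.* Put $K'=(1/n_-+r^2/\beta)^{-1}$. The assumption is $n_++q<2K'$. Since $K'\le n_-\le n_+$, it implies $q<K'$.

Say that a model *touches* a group if it gives that group positive weight. By Theorem 1, any two points weighted by one model are less than $2\sqrt{2T}$ apart. So each model touches at most one group.

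Suppose some group is touched by no model. Then every $\mathbf s_j$ vanishes on it. Any pair could be replaced by the mean of this group with uniform weights on the group, so optimality gives

$$\phi_j\le r^2+\beta/n_-=\beta/K'\qquad\text{for all }j. \tag{D.1}$$

Since $\phi_j\ge\beta\|\mathbf w_j\|^2$, each model gives weight to at least $K'>q$ points. Hence each model touches a group. For $k=1$ this is already a contradiction.

For $k\ge2$, two models, say the first two, must touch the same group. The vector $\mathbf w_1+\mathbf w_2$ has mass two on at most $n_++q$ points. Therefore

$$\phi_1+\phi_2\ge\beta\|\mathbf w_1+\mathbf w_2\|^2\ge\frac{4\beta}{n_++q}>\frac{2\beta}{K'},$$

contradicting (D.1).

So all $k$ groups are touched. As each of the $k$ models touches at most one group, the correspondence is a bijection. The distance bound follows from Theorem 1. $\square$

*Proof of Theorem 4.* In the notation of Appendix C, $G=G_k$.

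*Lower bound.* Giving the outliers zero weight shows that $\min F\le G$ after any contamination. By the last part of Theorem 1, every pair of every minimizer is $T$-supported with $T=3G/(k+2)$. If

$$q<\frac\beta T=\frac{k+2}{3k}\cdot\frac\alpha G,$$

then every center is within $\sqrt{2T}$ of an inlier, wherever the outliers are.

*Upper bounds.* Take a minimizer on the inliers alone and put $\mathbf S=\sum_j\mathbf w_j$. Since $\sum_j\|\mathbf w_j\|^2\le\|\mathbf S\|^2$,

$$\sum_j\phi_j=\sum_j\mathbf l(m_j)^\top\mathbf w_j+2\beta\|\mathbf S\|^2-\beta\sum_j\|\mathbf w_j\|^2\ge G .$$

Some $j$ thus has $\phi_j\ge G/k$. Removing that model gives $G_k-G_{k-1}\ge G/k$. By Lemma 3, any $q\ge k\beta/G=\alpha/G$ causes breakdown. Moreover, $G\ge\beta\|\mathbf S\|^2\ge\beta k^2/N$, so $\alpha/G\le N/k$.

*Equality in the upper bounds.* Take $k$ sufficiently distant point masses with $h$ points each. Theorem 5 with $r=0$ gives $q^*\ge h=N/k$, so both upper inequalities are equalities. For $k=1$ this example has $G=\alpha/N$, so it attains the lower bound too.

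*Equality in the lower bound for $k\ge2$.* Use the inliers of Appendix C.2 with $p=k-1$, all $a_c=1$, and $r=0$. Lemmas 3 and 4 give $q^*\le h$. Placing two centers on one group and one on each remaining group gives $G\le\beta(k+2)/(3h)$. The lower bound is therefore at least $h$, and equality follows. $\square$

## E Relocation: proof of Theorem 6

*Proof.* The current pair is feasible at each step, so by (2.6) the objective does not increase. Completing the square shows that, for a fixed $m$, the optimal $\mathbf w$ is the Euclidean projection of $-\mathbf s-\mathbf l(m)/(2\beta)$ onto $\triangle^n$. Such a projection takes $O(n)$ operations [15]. This gives the running time.

Let $\psi_j$ be the minimum found at step $j$. By Lemma 2, the new pair is $T$-supported for every $T\ge\psi_j$. This property depends only on the pair itself, and later steps do not change the pair. It is therefore enough to bound each $\psi_j$.

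(a) For $k=1$ we have $\psi_1\le F_0$. For $k\ge2$, the other current models are candidates, so Lemma 1(b) gives $(k-1)\psi_j\le3F_{-j}$, with $F_{-j}$ evaluated at step $j$. Monotonicity gives $F_{-j}+\psi_j\le F_0$. Together these yield $\psi_j\le3F_0/(k+2)$.

(b) Take the groups $I_c$ from the proof of Lemma 1. Let $v_c$ be the mean squared distance of group $c$ from its mean, so that $\sum_cn_cv_c\le Nr^2$. If $\hat\mu_c$ is the average of $h$ independent uniform draws from group $c$, the bias-variance decomposition gives, as in [14],

$$\mathbb E\ \frac1{n_c}\sum_{i\in I_c}\|x_i-\hat\mu_c\|^2=\Big(1+\frac1h\Big)v_c. \tag{E.1}$$

For each group, some outcome is no worse than this expectation. Thus $\mathcal C_j$ contains models giving a $\big(p,\sqrt{1+1/h}\,r\big)$-fit, and Lemma 1(a) gives the required bound on $\psi_j$.

(c) Condition on the steps before $j$, which fixes $\mathbf s$. For $i\in I_c$, put $g_i=\Phi_{\mathbf s}(x_i,\mathbf u_c)\ge0$. By (E.1) with $h=1$ and the calculation leading to (A.1),

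$$\frac1N\sum_{i\in I}g_i\le T\big(p,\sqrt2\,r\big).$$

By Markov's inequality, at least a fraction $\varepsilon/(1+\varepsilon)$ of the inliers satisfy $g_i\le(1+\varepsilon)T(p,\sqrt2\,r)$. Since $N\ge n/2$, a uniform draw from the data is such an inlier with probability at least $\varepsilon/4$. If $\mathcal C_j$ contains one, then $\psi_j$ satisfies the required bound. The probability that it contains none is at most

$$(1-\varepsilon/4)^{4\varepsilon^{-1}\ln(k/\delta)}\le\delta/k .$$

A union bound over the $k$ steps completes the proof. $\square$
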